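# A Short Proof of the Generalization Bound for Large-Margin Label-Calibrated Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— Gong, Liu, Yang, and Tao stated a margin bound for their positive and unlabeled (PU) classifier LLSVM and derived it from Rademacher complexity and the contraction lemma. We replace both tools by one observation: adding a point to the sample cannot lower the score that the most overfitted classifier gives to that point. When the sample size is Poisson, this reduces the problem to a variance computation, with no symmetrization and no induction. The published bound needs one correction, because we show that its confidence term makes it false at small failure probabilities. Under the original hypotheses, we prove the bound with smaller complexity terms and a corrected confidence term whose coefficient is optimal. The inequality exactly as published follows for an explicit range of failure probabilities. The only probabilistic theorem that the upper bound quotes is McDiarmid's inequality.**

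***Index Terms*— Generalization bound, large margin, Poissonization, positive and unlabeled learning (PU learning), stability.**

## I. Introduction

In PU learning, a binary classifier is built from $p$ positive examples and $u$ unlabeled ones, with no example known to be negative. The Large-margin Label-calibrated Support Vector Machine (LLSVM) of Gong *et al.* [1] is a linear method for this task. Its guarantee [1, Theorem 1] compares the classification error $R$ of the learned vector $\hat{\boldsymbol\omega}$ with an empirical margin error $\hat R^\rho$. It asserts that, for every $\delta>0$, with probability at least $1-\delta$,

$$R(\hat{\boldsymbol\omega})-\hat R^\rho(\hat{\boldsymbol\omega})\le \frac{2K}{\sqrt p}+\frac{2K}{\sqrt u}+\sqrt{\frac{\ln(1/\delta)}{2n}}. \tag{1}$$

Here $n=p+u$, and $K$ is the dimension-free constant defined in (6). We call the first two summands the *complexity terms* and the last one the *confidence term*.

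The simplest route to such bounds that we know of is that of [2] and [3], which [1] also follows. A ramp loss and a concentration inequality reduce the task to bounding an expected supremum. Symmetrization then introduces a second sample and random signs. Finally, the contraction lemma [4] removes the ramp and leaves a linear problem. The short proof of that lemma [5] is an induction over the sample points, with a new pair of maximizers chosen at every step.

This paper bounds the expected supremum directly, by following its maximizer as one point is added. The resulting argument, Lemma 3, uses neither symmetrization nor contraction, and it lowers the usual constant $2$ to $8/5$.

Inequality (1) cannot be proved for all $\delta$, since Proposition 4 gives a counterexample for every class prior $\pi\in(0,1)$. The error lies in [1, eq. (39)], where a bound for the mean of $n$ identically distributed variables is applied to a weighted sum of two different means. Theorem 1 replaces $1/n$ in the confidence term by $4\pi^2/p+1/u$, and Proposition 4 shows that no smaller multiple of this quantity will do. In all other respects, Theorem 1 is at least as strong as the published statement. It also yields (1) itself whenever $\delta\ge\exp(-2K^2/25)$.

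## II. Related Work

The risk estimator behind $\hat R^\rho$ is due to du Plessis *et al.* [6]. The same authors later introduced the composite loss $\ell(z)-\ell(-z)$ for positive data [7], which we apply to the ramp. Niu *et al.* [8, Lemma 8] proved a uniform deviation bound for PU learning by the Rademacher method, and theirs is the closest valid result that we know of. Its confidence term is proportional to $2\pi/\sqrt p+1/\sqrt u$, so the form of our correction is not new. With the losses chosen in [1], that method gives $4\pi K/\sqrt p$ for the positive sample, which exceeds the corresponding term of (1) when $\pi>1/2$. The composite loss removes this excess.

For ordinary classification, symmetrization and contraction remain the textbook proof of margin bounds [9]. Maurer [10] extended the induction of [5] to vector-valued classes. McAllester [11] gave a PAC-Bayesian argument, which loses logarithmic factors, and Larsen and Schalburg [12] obtained tight rates by a longer argument that uses contraction. Khribch and Chérief-Abdellatif [13] avoid symmetrization for sums with independent centered coefficients by comparing the coefficients in the convex order.

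Our proof draws on other ideas. Comparing an optimizer before and after the addition of a point is basic to algorithmic stability [14] and to the analysis of follow-the-leader algorithms [15]. Haghtalab *et al.* [16] combined such comparisons with Poisson sample sizes in online learning. Identity (10) below is a case of the Mecke formula [17, Theorem 4.1], and (12) is a form of Le Cam's Poissonization inequality [18, Sec. 3.5]. We prove both where they are used. To our knowledge, their combination with the monotonicity inequality (9) has not been used before to prove margin bounds.

## III. The LLSVM Method

This section recalls the model of [1] in Section III-A and the one property of its solution that we need in Section III-B.

### A. Model

Let $(\boldsymbol X,Y)$ be a random feature vector and its label in $\{\pm1\}$, with class prior $\pi=P(Y=1)\in(0,1)$. The bias is absorbed by appending a constant feature. The training points are independent. The positive points $\mathbf x_1,\dots,\mathbf x_p$ follow the law of $\boldsymbol X$ given $Y=1$, and the unlabeled points $\mathbf x_{p+1},\dots,\mathbf x_n$ follow the law of $\boldsymbol X$.

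Write $a_+=\max(a,0)$ and $z_i=\boldsymbol\omega^\top\mathbf x_i$. LLSVM minimizes

$$J(\boldsymbol\omega)=\frac12\|\boldsymbol\omega\|^2+\frac\alpha p\sum_{i\le p}(1-z_i)_+^2+\frac\beta u\sum_{i>p}e^{-3z_i^2}+\frac\gamma u\sum_{i>p}(\Phi(z_i)-t)_+^2, \tag{2}$$

where $\alpha,\beta,\gamma\ge0$, $t\in[-1,1]$, and $\Phi(z)=\arctan(z)/(2\arctan 1)$. As in the analysis of [1], these parameters are constants and $\pi$ is the true prior.

### B. Optimization

The analysis in [1] treats the output of training as optimal, and uses this only through $J(\hat{\boldsymbol\omega})\le J(\mathbf 0)$. We call any vector with this property a *learned classifier*. In particular, every minimizer of $J$ is one. Since $\frac12\|\hat{\boldsymbol\omega}\|^2\le J(\hat{\boldsymbol\omega})\le J(\mathbf 0)\le\alpha+\beta+\gamma t^2$, we have, as in [1],

$$\|\hat{\boldsymbol\omega}\|\le B:=\sqrt{2(\alpha+\beta+\gamma t^2)}. \tag{3}$$

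If $t$ is estimated from the training data, the results below hold with $t^2$ in (3) replaced by any deterministic upper bound, such as $1$.

## IV. Theoretical Analyses

Section IV-A proves the generalization bound. Section IV-B, which that proof does not use, shows that the change to the confidence term is necessary.

### A. Generalization Bound

Fix a margin $\rho>0$. The classification error and the empirical margin error of [1] are

$$R(\boldsymbol\omega)=P(Y\boldsymbol\omega^\top\boldsymbol X\le0), \tag{4}$$

$$\hat R^\rho(\boldsymbol\omega)=\frac{2\pi}p\sum_{i\le p}1_{z_i\le\rho}+\frac1u\sum_{i>p}1_{-z_i\le\rho}-\pi. \tag{5}$$

***Theorem 1:*** Suppose that $\|\boldsymbol X\|\le b'$, and put

$$K=\frac{b'\sqrt{2(\alpha+\beta+\gamma t^2)}}{\rho},\qquad s=\sqrt{\frac{4\pi^2}p+\frac1u}. \tag{6}$$

For each $\delta\in(0,1)$, with probability at least $1-\delta$, every learned classifier satisfies

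$$R(\hat{\boldsymbol\omega})-\hat R^\rho(\hat{\boldsymbol\omega})\le\frac{8K}5\left(\frac\pi{\sqrt p}+\frac1{\sqrt u}\right)+s\sqrt{\frac{\ln(1/\delta)}2}. \tag{7}$$

In particular, (1) holds as published if $\delta\ge\exp(-2K^2/25)$.

The proof uses two lemmas. The first is the standard concentration inequality, on which the Rademacher route also relies.

***Lemma 2 (McDiarmid's Inequality, [19]):*** Let $G$ be a measurable function of $n$ independent variables that changes by at most $c_i$ when only the $i$th variable is changed. For each $\delta\in(0,1)$, with probability at least $1-\delta$,

$$G\le\mathbb EG+\sqrt{\frac{\ln(1/\delta)}2\sum_{i=1}^n c_i^2}.$$

The second lemma replaces symmetrization, contraction, and the estimate of the linear Rademacher complexity.

***Lemma 3 (Expected Deviation):*** Let $V_1,V_2,\dots$ be i.i.d. vectors with $\|V_i\|\le b'$. Let $\psi:\mathbb R\to\mathbb R$ be nondecreasing and $L$-Lipschitz, and write $\bar\psi(\boldsymbol\omega)=\mathbb E\psi(\boldsymbol\omega^\top V_1)$. For every integer $m\ge1$,

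$$\mathbb E\sup_{\|\boldsymbol\omega\|\le B}\left[\frac1m\sum_{i\le m}\psi(\boldsymbol\omega^\top V_i)-\bar\psi(\boldsymbol\omega)\right]\le\frac{8LBb'}{5\sqrt m}. \tag{8}$$

*Proof:* The bracket is bounded and continuous in $\boldsymbol\omega$. By monotone convergence, we may therefore restrict $\boldsymbol\omega$ to a finite subset of the ball. Let $\Delta$ be the left side of (8) for this subset. Order the subset, and for $k\ge0$ let $W_k$ be the first maximizer of

$$S_k(\boldsymbol\omega)=\sum_{i\le k}\psi(\boldsymbol\omega^\top V_i)-m\bar\psi(\boldsymbol\omega).$$

Then $\mathbb ES_m(W_m)=m\Delta$. Each $W_k$ is a symmetric function of $V_1,\dots,V_k$ and is independent of the later points.

*Adding one point.* On passing from $S_k$ to $S_{k+1}$, a vector can overtake $W_k$ only by gaining strictly more from the new summand. As $\psi$ is nondecreasing, it follows that $W_{k+1}^\top V_{k+1}\ge W_k^\top V_{k+1}$. The Lipschitz bound thus holds without an absolute value:

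$$\psi(W_{k+1}^\top V_{k+1})-\psi(W_k^\top V_{k+1})\le L\,(W_{k+1}^\top V_{k+1}-W_k^\top V_{k+1}). \tag{9}$$

*Averaging over the sample size.* Let $N$ be Poisson with mean $m$, independent of the $V_i$. For any continuous $h$, with $\bar h(\boldsymbol\omega)=\mathbb Eh(\boldsymbol\omega^\top V_1)$,

$$\mathbb E\Big[\sum_{i\le N}h(W_N^\top V_i)-m\bar h(W_N)\Big]=m\,\mathbb E\big[h(W_{N+1}^\top V_{N+1})-h(W_N^\top V_{N+1})\big]. \tag{10}$$

Indeed, by symmetry the sum has mean $\sum_{k\ge1}kP(N=k)\,\mathbb Eh(W_k^\top V_k)$, and $kP(N=k)=mP(N+1=k)$. This matches the first terms. The second terms match because $V_{k+1}$ is independent of $W_k$.

Take expectations in (9) at $k=N$. Apply (10) with $h=\psi$ on the left and with $h(z)=z$ on the right. Writing $\mu=\mathbb EV_1$, we get

$$\mathbb ES_N(W_N)\le L\,\mathbb E\Big[W_N^\top\Big(\sum_{i\le N}V_i-m\mu\Big)\Big]\le LBb'\sqrt m. \tag{11}$$

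The last step is the Cauchy–Schwarz inequality, since $\mathbb EN=\operatorname{Var}N=m$ gives

$$\mathbb E\Big\|\sum_{i\le N}V_i-m\mu\Big\|^2=m\,\mathbb E\|V_1-\mu\|^2+m\|\mu\|^2=m\,\mathbb E\|V_1\|^2.$$

*Returning to $m$ points.* The variable $\psi(W_m^\top V_i)-\bar\psi(W_m)$ has mean $\Delta$ for $i\le m$ and mean $0$ for $i>m$. Since $N$ is independent of the points and has mean $m$,

$$\mathbb ES_N(W_N)\ge\mathbb ES_N(W_m)=\Delta\,\mathbb E\min(N,m). \tag{12}$$

Write $N$ as a sum of $m$ independent Poisson variables of mean $1$. The number of nonzero ones is at most $\min(N,m)$, so $\mathbb E\min(N,m)\ge(1-1/e)m>5m/8$. Comparing (11) with (12) proves (8). □

*Proof of Theorem 1:* Let $\varphi(z)$ be $z/\rho$ clipped to $[0,1]$. Then $\tilde\varphi(z)=\varphi(z)-\varphi(-z)$ is $z/\rho$ clipped to $[-1,1]$. Both functions are nondecreasing and $1/\rho$-Lipschitz. Let $\mathbb E_+$ denote expectation given $Y=1$.

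We have $1_{Yz\le0}\le1-\varphi(Yz)=1-1_{Y=1}\tilde\varphi(z)-\varphi(-z)$, and hence

$$R(\boldsymbol\omega)\le1-\pi\,\mathbb E_+\tilde\varphi(\boldsymbol\omega^\top\boldsymbol X)-\mathbb E\varphi(-\boldsymbol\omega^\top\boldsymbol X). \tag{13}$$

We also have $2\cdot1_{z\le\rho}-1\ge-\tilde\varphi(z)$ and $1_{-z\le\rho}\ge1-\varphi(-z)$, and hence

$$\hat R^\rho(\boldsymbol\omega)\ge1-\frac\pi p\sum_{i\le p}\tilde\varphi(z_i)-\frac1u\sum_{i>p}\varphi(-z_i). \tag{14}$$

By (3), (13), and (14), the left side of (7) is at most

$$\begin{aligned}G={}&\pi\sup_{\|\boldsymbol\omega\|\le B}\Big[\frac1p\sum_{i\le p}\tilde\varphi(\boldsymbol\omega^\top\mathbf x_i)-\mathbb E_+\tilde\varphi(\boldsymbol\omega^\top\boldsymbol X)\Big]\\&+\sup_{\|\boldsymbol\omega\|\le B}\Big[\frac1u\sum_{i>p}\varphi(-\boldsymbol\omega^\top\mathbf x_i)-\mathbb E\varphi(-\boldsymbol\omega^\top\boldsymbol X)\Big].\end{aligned} \tag{15}$$

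Apply Lemma 3 to the positive points and to the negated unlabeled points. Since $Bb'/\rho=K$, it gives $\mathbb EG\le\frac{8K}5(\pi/\sqrt p+1/\sqrt u)$. Changing a positive point moves $G$ by at most $2\pi/p$, and changing an unlabeled point moves it by at most $1/u$. Thus $\sum_i c_i^2=s^2$, and Lemma 2 gives (7).

Finally, suppose that $\delta\ge\exp(-2K^2/25)$. The confidence term of (7) is then at most $sK/5\le\frac{2K}5(\pi/\sqrt p+1/\sqrt u)$. So the right side of (7) is at most $2K/\sqrt p+2K/\sqrt u$, which implies (1). □

Both complexity terms of (7) are smaller than those of (1), whatever the prior. The conclusions drawn in [1] therefore remain valid: the bound improves as either sample grows, and it tends to zero when both do.

### B. Optimality of the Confidence Term

The next result shows that the confidence term of (7) cannot be multiplied by a constant less than $1$. This is so even for exact minimizers of (2), and even if the complexity terms are enlarged by an arbitrary constant factor.

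***Proposition 4:*** For every $\pi\in(0,1)$, there are a distribution with prior $\pi$ and bounded features, and parameters $\alpha,\beta,\gamma,\rho>0$, with the following property. Given $C\ge0$ and $\theta\in(0,1)$, there is a $\delta\in(0,1)$ such that, for all sufficiently large $p$ and $u$, with probability greater than $\delta$,

$$R(\hat{\boldsymbol\omega})-\hat R^\rho(\hat{\boldsymbol\omega})>s\left(C+\theta\sqrt{\frac{\ln(1/\delta)}2}\right) \tag{16}$$

for every $t\in[-1,1]$ and every minimizer $\hat{\boldsymbol\omega}$ of $J$. In particular, (1) fails for some $\delta$.

*Proof:* Let $\boldsymbol X$ be independent of $Y$ and uniform on the two points $\mathbf a=(8,1)^\top$ and $\mathbf c=(-1,1)^\top$, whose last coordinate is the constant feature. Take $\alpha=\beta=\rho=\varepsilon$ and $\gamma=\varepsilon^2$, where $\varepsilon\in(0,1)$ is chosen below.

The function $J$ is continuously differentiable and coercive, so it has a minimizer. Every minimizer satisfies $\nabla J(\hat{\boldsymbol\omega})=\mathbf 0$, which for $z_i=\hat{\boldsymbol\omega}^\top\mathbf x_i$ reads

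$$\hat{\boldsymbol\omega}=\frac{2\varepsilon}p\sum_{i\le p}(1-z_i)_+\mathbf x_i+\frac{6\varepsilon}u\sum_{i>p}z_ie^{-3z_i^2}\mathbf x_i-\frac{2\varepsilon^2}u\sum_{i>p}(\Phi(z_i)-t)_+\Phi'(z_i)\mathbf x_i.$$

By (3), each $z_i$ is $O(\sqrt\varepsilon)$. Hence $\hat{\boldsymbol\omega}=2\varepsilon\bar{\mathbf x}+O(\varepsilon^{3/2})$, where $\bar{\mathbf x}$ is the mean of the positive points and the implied constant is absolute.

Let $f$ and $g$ be the fractions of positive and of unlabeled points that equal $\mathbf a$. On the event $f\ge1/3$, whose probability tends to $1$ as $p\to\infty$,

$$\bar{\mathbf x}^\top\mathbf a=72f-7\ge17,\qquad\bar{\mathbf x}^\top\mathbf c=2-9f\le-1.$$

We may therefore fix an absolute constant $\varepsilon$ so small that $\hat{\boldsymbol\omega}^\top\mathbf a>\rho$ and $\hat{\boldsymbol\omega}^\top\mathbf c<-\rho$ on this event. Then $R(\hat{\boldsymbol\omega})=1/2$ and $\hat R^\rho(\hat{\boldsymbol\omega})=2\pi(1-f)+g-\pi$, so the left side of (16) equals

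$$D=2\pi\left(f-\tfrac12\right)-\left(g-\tfrac12\right). \tag{17}$$

The variable $2D/s$ has variance $1$. It is a sum of independent centered terms, each of size at most $\min(p,u)^{-1/2}$. By the Lindeberg central limit theorem, it converges in law to a standard normal $Z$ as $\min(p,u)\to\infty$. The probability of (16) thus tends to

$$P\left(Z>2C+\theta\sqrt{2\ln(1/\delta)}\right).$$

As $\delta\to0$, this limit is $\delta^{\theta^2+o(1)}$. It therefore exceeds $\delta$ for all sufficiently small $\delta$, which proves the first claim.

For the second claim, note that $1/\sqrt p\le s/(2\pi)$ and $1/\sqrt u\le s$. The Cauchy–Schwarz inequality also gives $1+2\pi\le s\sqrt n$. Hence the right side of (1) is at most that of (16) for $\theta=1/(1+2\pi)$ and $C=K(2+1/\pi)$, with $K$ evaluated at $t^2=1$. □

## V. Conclusion

The margin bound for LLSVM follows from McDiarmid's inequality and from a comparison of two maximizers whose samples differ by one point. This argument needs no Rademacher complexity and improves both complexity terms of [1]. The published inequality is valid for $\delta\ge\exp(-2K^2/25)$ but not for all $\delta$. Its corrected form (7) holds for every $\delta\in(0,1)$, and the coefficient of its confidence term is optimal.
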